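# Real-Time Nonparametric Anomaly Detection under Drift: An All-or-Nothing Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nominal behavior of a monitored system usually drifts, and an abrupt anomaly must be told apart from this drift. We determine how much drift can be tolerated. Consider independent observations on $K$ symbols whose unknown distribution moves by at most $\lambda$ per step in total variation. An anomaly is a one-step jump of size at least $\eta$, where $K^{-1/4}\le\eta\le 1/10$. We prove that the critical drift rate is $\eta^2/K$, up to factors polylogarithmic in $K$ and logarithmic in the false alarm period $\gamma$. Below this rate, an explicit detector has delay $O(\eta^{-2}\sqrt K\log\gamma)$. For large $\gamma$, this is within a factor of order $\log\gamma$ of the delay needed when the nominal distribution is known and static. Above this rate, anomalous and nominal streams can be nearly indistinguishable, even to an observer who knows the candidate change-point and sees the entire future. For fixed $\eta\le1/10$, the same dichotomy holds on an unknown moving $d$-dimensional manifold, with $K\asymp\varepsilon^{-d}$, when drift and jumps are measured by the Wasserstein distance truncated at resolution $\varepsilon$. The converse rests on a recursion that matches moments over successively shorter time scales.

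## 1 Introduction

### 1.1 Background

Kurt, Yılmaz and Wang [1] detect anomalies in a high-dimensional stream by comparing a univariate summary of each observation with a baseline of nominal summaries. Their analysis assumes a stationary nominal stream. For data near a slowly moving submanifold, they suggest tracking the submanifold and then running their detector. They note that this still requires the summary statistic to be stationary.

This raises a basic question: how fast may an unknown nominal distribution move before abrupt anomalies become undetectable?

Two answers are plausible. Suppose the data occupy $K$ distinguishable cells and the jump has constant size. At drift rate $\lambda$, about $1/\lambda$ recent samples are representative of the present. Estimating the distribution takes about $K$ samples, so tracking works for $\lambda\ll 1/K$. Comparing two distributions takes only about $K^{2/3}$ samples [5], so a detector that never estimates anything might work up to $\lambda\approx K^{-2/3}$.

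We show that the first answer is correct. Up to logarithmic factors, anomalies of fixed size can be detected only when the nominal distribution can be tracked. In that range, drift costs almost nothing in delay.

### 1.2 Related Work

Jump detection amid a smooth trend is classical for scalar data [2]. Xie, Huang and Willett [3] monitor residuals from a tracked submanifold, and drift-aware detectors remain an active practical topic [4]. Recent distribution-free sequential detectors [11], [12] assume identically distributed pre-change data. Mazzetto and Upfal [10] show that the minimax error of tracking a distribution on $K$ symbols is of order $(K\lambda)^{1/3}$. We know of no earlier result that identifies the critical drift rate for nonparametric detection.

The closest technical work is in distribution testing. Our detector adapts the $\ell_2$ statistic of Chan, Diakonikolas, Valiant and Valiant [5] and the sample-based reweighting of Diakonikolas and Kane [6]. We add an analysis of this reweighting under drift, and a nearest neighbor (NN) quantizer built from the exponential mechanism [13]. The static delay bound is Paninski's argument [7].

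Tolerant testing, where the two distributions may differ even under the null hypothesis, is nearly as hard as estimation [8], [9]. Those lower bounds do not apply here. Placed in a stream, their null instances contain a jump much larger than $\lambda$, which a nominal stream may not have. We borrow the idea of polynomial moment matching from this literature [9], [14]. The new ingredient is a recursion in time that removes the jump from the null instance altogether.

### 1.3 Contributions

- We give a detector whose false alarm guarantee requires only independence and a drift bound. In a general metric space, its delay depends on a covering number of the pre-change support and not on the ambient dimension (Theorem 1).
- We prove that, for $1/K\le\eta\le1/10$, detection is impossible once $\lambda\gg\eta^2K^{-1}\log^{10}K$. This holds in every metric space that contains $K$ separated points (Theorem 2, the main result).
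- We obtain thresholds that match up to logarithmic factors for finite alphabets, moving manifolds and Lipschitz surfaces (Corollary 1).

### 1.4 Organization

Sec. 2 formulates the problem and Sec. 3 defines the summary statistics. Sec. 4 presents the detector and the theorems, Sec. 5 evaluates the bounds in three settings, and Sec. 6 concludes. The theorems are proved in the appendices. Logarithms are natural, and $\mathrm{TV}$ is the total variation distance.

## 2 Problem Description and Solution Approach

### 2.1 Problem Description

Observations lie in a complete separable metric space $(\mathcal X,\rho)$, such as $\mathbb R^p$. Fix a resolution $\varepsilon>0$ and let
$$
W_\varepsilon(P,P')=\inf\ \mathbb E\min\{1,\rho(X,X')/\varepsilon\},
$$
where the infimum is over couplings of $P$ and $P'$. This is a metric. It satisfies $W_\varepsilon\le\min\{\mathrm{TV},W_1/\varepsilon\}$, where $W_1$ is the usual Wasserstein distance. It therefore allows both reweighting of the support and motion of the support. On a set whose points are at mutual distance at least $\varepsilon$, we have $W_\varepsilon=\mathrm{TV}$. We call such a set a *finite alphabet* when it is finite.

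A *path* is a sequence of distributions $(P_t)_{t\in\mathbb Z}$, and the observations $\mathbf x_t\sim P_t$ are independent. Those with $t\le0$ form the nominal dataset.

- A path is **nominal** if $W_\varepsilon(P_{t-1},P_t)\le\lambda$ for all $t$.
- A path is **anomalous at $\tau\ge1$** if this bound holds for all $t\ne\tau$ and $W_\varepsilon(P_{\tau-1},P_\tau)\ge\eta$.

At each $t\ge1$, a detector may raise an alarm based on the observations so far and on independent randomization. It has **level $\gamma\ge2$** if, on every nominal path, the alarm probability at each time is at most $1/\gamma$. The first alarm time $\Gamma$ then satisfies $\mathbb E[\Gamma]\ge\gamma/2$.

We measure performance by the probability of an alarm in $[\tau,\tau+D]$, as in the operating characteristics of [1]. We do not condition on the worst past observations, as Lorden's criterion does, because the past is here the only source of information about the nominal distribution.

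### 2.2 Solution Approach

The detector compares two short windows on either side of a candidate change-point. A long baseline window is used only to discount frequent symbols. Some frequent symbols appeared too recently for the baseline to have seen them often, but the drift bound limits their total mass.

For the converse, we start from a jump spread over many rare symbols. Moment matching replaces it by a jump of much smaller total mass, carried by a few more frequent symbols. A smaller jump can be smoothed over a shorter time without exceeding the drift bound. A shorter time in turn hides symbols that are more frequent still, so the step can be repeated. After $O(\log K)$ rounds, no jump remains.

## 3 Summary Statistics

### 3.1 Summary Statistics for a Finite Alphabet

We are given a baseline of $w$ labels, a "before" list of $3n$ labels, and an "after" list of $3n$ labels. Deal the before list in rotation into groups $U_0,U_1,U_2$, and the after list into $V_0,V_1,V_2$. Let $\hat u^g$ and $\hat v^g$ be the empirical distributions of $U_g$ and $V_g$. For each symbol $i$, let
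$$
a_i=1+\text{the number of occurrences of $i$ in the baseline, $U_0$ and $V_0$}.
$$
The univariate summary of the symbol $i$ is $\phi(i)=(\hat v^1_i-\hat u^1_i)/a_i$. The test statistic is the mean of $\phi$ over $V_2$ minus its mean over $U_2$:
$$
Z=\sum_i\frac{(\hat v^1_i-\hat u^1_i)(\hat v^2_i-\hat u^2_i)}{a_i}.\tag{1}
$$

### 3.2 Summary Statistics for Data with Low Intrinsic Dimensionality

In a metric space, we first turn observations into labels. Take $w$ earlier observations $\mathbf z_1,\dots,\mathbf z_w$ as centers, and put
$$
r=\eta\varepsilon/32,\qquad \beta=r^{-1}\log(24w/\eta).
$$
Let $\rho_i(\mathbf x)=\rho(\mathbf x,\mathbf z_i)$ for $i\ge1$, and let $\rho_0(\mathbf x)=3r$. The observation $\mathbf x$ receives the label $i\in\{0,\dots,w\}$ with probability
$$
Q(\mathbf x,i)=\frac{e^{-\beta\rho_i(\mathbf x)}}{\sum_{j=0}^we^{-\beta\rho_j(\mathbf x)}}.\tag{2}
$$
This is a soft NN rule in which the label $0$ marks an outlier. The softness ensures that a small motion of the data causes only a small change in the label distribution.

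## 4 Real-Time Nonparametric Anomaly Detection

### 4.1 Proposed Algorithm

The algorithm takes $K\ge2$, $\eta\in(0,1]$ and $\gamma\ge2$, and has two modes.

- In *alphabet mode*, $\mathcal X$ is a finite alphabet of size $K$ and the observations are the labels. Set $\zeta=\eta$, $K'=K$ and $B=1$.
- In *metric mode*, labels come from (2). Set $\zeta=\eta/2$, $K'=256K/\eta$ and $B=2\beta\varepsilon=(64/\eta)\log(24w/\eta)$.

In both modes, let
$$
w=\lceil\max\{K',10^{10}\zeta^{-4}\}\rceil,\quad n=\lceil10^5\sqrt w/\zeta^2\rceil,\quad R=\lceil8\log\gamma\rceil,\quad m=3nR .
$$
Then $n\le w$. We have made no attempt to optimize the constants.

> **Algorithm 1.** At each time $t=2m,3m,\dots$:
>
> 1. Form the after window $(t-m,t]$ and the before window $(t-3m,t-2m]$. The $wR$ times preceding the before window form the baseline window. The $wR$ times preceding those form the center window.
> 2. For each residue modulo $R$, keep only the times with that residue. In metric mode, use the $w$ retained centers to label the other retained observations. Compute $Z$ by (1), and cast a vote if $Z\ge\zeta^2/(10w)$.
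> 3. Raise an alarm if at least $R/2$ votes are cast.

The algorithm needs the last $m+2wR$ points of the nominal dataset. For fixed $\eta$ and data in $\mathbb R^p$, it stores $O(pK\log\gamma)$ numbers and takes amortized time $O(pK^{3/2})$ per observation.

### 4.2 Analysis

**Theorem 1 (detection below the threshold).** *Suppose that*
$$
BR\lambda\le10^{-5}\,\frac{\zeta^2}{w\log w}.\tag{3}
$$
*Then Algorithm 1 has level $\gamma$. On every path anomalous at $\tau$, it raises an alarm in $[\tau,\tau+2m)$ with probability at least $1-1/\gamma$. In metric mode, this second claim assumes that $P_{\tau-1}$ is concentrated on $K$ Borel sets of diameter at most $\eta\varepsilon/32$.*

*Proof.* See Appendix A.

In alphabet mode with $\eta\ge K^{-1/4}$, condition (3) holds for $\lambda\le c\eta^2/(K\log K\log\gamma)$, and the delay is $O(\eta^{-2}\sqrt K\log\gamma)$. In metric mode, (3) holds for $\lambda\le c_\eta/(K\log^2K\log\gamma)$, and the delay is $O_\eta(\sqrt K\log\gamma)$. No assumption is made on the post-change support, and no summary statistic needs to be stationary.

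Our main result shows that this drift condition cannot be relaxed by more than logarithmic factors in alphabet mode.

**Theorem 2 (impossibility above the threshold).** *There is an absolute constant $C$ with the following property. Let $\mathcal Y\subset\mathcal X$ consist of $K$ points at mutual distance at least $\varepsilon$. Let $1/K\le\eta\le1/10$, $\lambda>0$ and $\tau\ge1$, and suppose that*
$$
\delta:=C\left(\frac{\eta^2\log^{10}K}{K\lambda}+K^{-1/3}\right)<1 .
$$
*Then there are a prior on nominal paths and a prior on paths anomalous at $\tau$, all supported on $\mathcal Y$, such that the two resulting laws of the entire sequence $(\mathbf x_t)_{t\in\mathbb Z}$ are within $\delta$ in total variation.*

*Consequently, for every detector of level $\gamma$ and every $D\ge0$, some path on $\mathcal Y$ that is anomalous at $\tau$ satisfies*
$$
\mathbb P(\text{alarm in }[\tau,\tau+D])\le\frac{D+1}{\gamma}+\delta .\tag{4}
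$$

*Proof.* See Appendix B.

The first term in (4) is what a detector achieves by ignoring the data and raising alarms at random. The theorem also applies to offline procedures, and it requires level $\gamma$ only on paths supported on $\mathcal Y$.

For comparison, we record the standard bound for a known and static nominal distribution.

**Theorem 3 (delay without drift, after [7]).** *Let $\mathcal Y$ be as above with $K\ge2$, and let $\eta\le1/2$. There is a distribution $P$ on $\mathcal Y$ with the following property. Suppose a detector has level $\gamma$ on the constant path $P$, and $D+1\le\sqrt K/(12\eta^2)$. Then for every $\tau\ge1$, some path that jumps by $\eta$ from $P$ at $\tau$, and is otherwise constant, satisfies (4) with $\delta=1/4$.*

*Proof.* See Appendix C.

Thus, when $\gamma\ge\sqrt K/\eta^2$, detection with probability $3/4$ requires delay of order $\sqrt K/\eta^2$ even in the absence of drift.

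## 5 Performance Evaluation

We evaluate the bounds analytically in three settings.

1. **Finite alphabet.** There are $K$ symbols, and $K^{-1/4}\le\eta\le1/10$.
2. **Moving manifold.** Each $P_t$ lies on an unknown, time-dependent rigid copy of a compact smooth $d$-dimensional submanifold $M\subset\mathbb R^p$.
3. **Wasserstein drift.** Each $P_t$ lies on an unknown, time-dependent 1-Lipschitz image of $[0,1]^d$ in $\mathbb R^p$. The drift bound is replaced by $W_1(P_{t-1},P_t)\le\nu$.

In Settings 2 and 3, we fix $\eta\le1/10$ and write $\ell=\log(1/\varepsilon)$.

**Corollary 1.** *Fix $\delta\in(0,1)$, and let $K$ be large enough or $\varepsilon$ small enough. Under the first condition in the table, a detector of level $\gamma$ attains the stated delay with probability at least $1-1/\gamma$. Under the second, conclusion (4) holds for every detector of level $\gamma$. The constants may depend on $\delta$, and in Settings 2 and 3 also on $\eta$, $d$ and $M$.*

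| Setting | Detectable if | Delay | Undetectable if |
|---|---|---|---|
| 1 | $\lambda\le\dfrac{c\eta^2}{K\log K\log\gamma}$ | $C\eta^{-2}\sqrt K\log\gamma$ | $\lambda\ge\dfrac{C\eta^2\log^{10}K}{K}$ |
| 2 | $\lambda\le\dfrac{c\,\varepsilon^d}{\ell^2\log\gamma}$ | $C\varepsilon^{-d/2}\log\gamma$ | $\lambda\ge C\varepsilon^d\ell^{10}$ |
| 3 | $\nu\le\dfrac{c\,\varepsilon^{d+1}}{\ell^2\log\gamma}$ | $C\varepsilon^{-d/2}\log\gamma$ | $\nu\ge C\varepsilon^{d+1}\ell^{10}$ and $p\ge d\log_2(1/\varepsilon)$ |

*Proof.* Setting 1 follows directly from Theorems 1 and 2. In Setting 2, the covering and packing numbers of $M$ at scales proportional to $\varepsilon$ are of order $\varepsilon^{-d}$, so the same two theorems apply.

In Setting 3, the covering numbers are $O(\varepsilon^{-d})$, and Theorem 1 applies with $\lambda=\nu/\varepsilon$. For the converse, take $K=\lfloor1/(4\varepsilon)\rfloor^d\le2^p$. By volume comparison, a ball of radius $2\varepsilon$ in $\mathbb R^p$ contains $K$ points at mutual distance at least $\varepsilon$. Any map onto these points from $K$ points of a grid of spacing $4\varepsilon$ in $[0,1]^d$ is 1-Lipschitz. By Kirszbraun's theorem, it extends to a 1-Lipschitz map of the cube. On these points $W_1\le4\varepsilon\,\mathrm{TV}$, so Theorem 2 applies with $\lambda=\nu/(4\varepsilon)$. ∎

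Ignoring logarithms, the smallest detectable jump in Setting 1 is $\sqrt{K\lambda}$ for $K^{-3/2}\ll\lambda\ll1/K$. This is smaller than the tracking error $(K\lambda)^{1/3}$, but the two quantities become of constant order at the same drift rate. In Setting 3 with high ambient dimension, the smallest detectable displacement is $\nu^{1/(d+1)}$.

## 6 Conclusions

We have located the drift rate at which nonparametric anomaly detection breaks down, up to logarithmic factors. Below it, the delay is nearly that of a detector that knows a static nominal distribution. Above it, no amount of waiting helps in the worst case. For anomalies of fixed size, the regime in which one can track and then detect, as suggested in [1], is essentially the only regime in which detection can be guaranteed.

Several questions remain. We have not determined the logarithmic factors, or the threshold for $\eta<K^{-1/4}$. Our converse does not cover $\eta>1/10$. For pure $W_1$ drift on a fixed smooth manifold, our results only place the threshold between $\varepsilon^{d+1}$ and $\varepsilon^d$. A practical detector would also need much smaller constants.

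## Appendix A: Proof of Theorem 1

Fix a test time $t$, one residue class, and a time $\tau\in(t-2m,t-m]$.

**Lemma 1.** *Let the labels be independent, with laws $q_s$ on at most $w+1$ symbols. Suppose $\mathrm{TV}(q_{s-1},q_s)\le\lambda'$ for all $s\ne\tau$, where $\kappa:=R\lambda'\le10^{-5}\zeta^2/(w\log w)$.*

*(a) If also $\mathrm{TV}(q_{\tau-1},q_\tau)\le\lambda'$, a vote is cast with probability at most $3/16$.*

*(b) If $\mathrm{TV}(q_{\tau-1},q_\tau)\ge\zeta$, a vote is cast with probability at least $7/8$.*

*Proof.* Let $u^g,v^g$ be the means of $\hat u^g,\hat v^g$, and write $u=u^0$, $v=v^0$. Corresponding labels in the three groups are at most $2R$ steps apart, so
$$
\|u^g-u\|_1\le4\kappa,\qquad\|v^g-v\|_1\le4\kappa .
$$
Define $\|z\|_a^2=\sum_iz_i^2/a_i$, so that $\|z\|_a\le\|z\|_1$. Put
$$
\xi=\|v-u\|_a,\qquad b=\|u\|_a,\qquad \xi_0=\zeta/\sqrt{5w}.
$$
The voting threshold is $\xi_0^2/2$, and $8\kappa\le\xi_0/100$.

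If $N$ is a sum of independent Bernoulli variables with mean $\mu$, then
$$
\mathbb E\frac1{1+N}=\int_0^1\mathbb E[z^N]\,dz\le\int_0^1e^{-\mu(1-z)}dz\le\frac1\mu.\tag{5}
$$

*Step 1: the weights.* Let $t_1>\dots>t_w$ be the retained baseline times. For each symbol $i$, let $j_i\in\{0,\dots,w\}$ be the largest $j$ such that $q_{t_l}(i)\ge u_i/2$ for all $l\le j$.

If $j_i<j$, then $s\mapsto q_s(i)$ varies by at least $u_i/2$ between $t_j$ and the end of the before window. The total variation of all these functions over that interval is at most $2\lambda'(m+jR)$. Hence, for $n\le j\le w$,
$$
\sum_{i:\,j_i<j}u_i\le4\kappa(3n+j)\le16\kappa j .
$$
The mean of $a_i-1$ is at least $u_i(n+j_i/2)$. By (5),
$$
\mathbb E[b^2]\le2\sum_i\frac{u_i}{\max\{n,j_i\}}
=\frac2w+2\sum_{j=n+1}^w\frac{\sum_{i:\,j_i<j}u_i}{j(j-1)}
\le\frac2w+32\kappa\log w\le\frac3w .
$$
So $b\le7/\sqrt w$ except with probability $1/16$.

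*Step 2: the variance.* Condition on weights with $b\le7/\sqrt w$, and let $y=\max\{\xi,\xi_0\}$. The vectors $\hat v^g-\hat u^g$, $g=1,2$, are independent of each other and of the weights. Their means $\Delta^g$ satisfy
$$
\|\Delta^g-(v-u)\|_a\le\xi_0/100,\tag{6}
$$
and their covariances satisfy $\Sigma_g\preceq\mathrm{diag}(u^g+v^g)/n$.

Let $A=\mathrm{diag}(1/a_i)$. Since $a_i\ge1$, the Frobenius norm of $A^{1/2}\Sigma_gA^{1/2}$ is at most
$$
\frac{\|u^g+v^g\|_a}{n}\le\frac{2b+1.01y}{n}\le73\cdot10^{-5}y^2=:S .
$$
Therefore
$$
\mathrm{Var}(Z)=\mathrm{tr}(A\Sigma_1A\Sigma_2)+(\Delta^1)^{\mathrm T}A\Sigma_2A\Delta^1+(\Delta^2)^{\mathrm T}A\Sigma_1A\Delta^2
\le S^2+2(1.01y)^2S\le\frac{y^4}{256}.
$$
By Chebyshev's inequality, $Z$ differs from its conditional mean $(\Delta^1)^{\mathrm T}A\Delta^2$ by less than $y^2/4$, except with probability $1/16$.

*Step 3: part (a).* Here $\|v-u\|_1\le6m\lambda'=18n\kappa$. By (5),
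$$
\mathbb E[\xi^2]\le\sum_i\frac{(v_i-u_i)^2}{n(u_i+v_i)}\le18\kappa\le9\cdot10^{-4}\xi_0^2 .
$$
So $\xi\le\xi_0/3$ except with probability $1/16$. In that case $y=\xi_0$, and (6) bounds the conditional mean by $\xi_0^2/4$. Adding the three failure probabilities proves (a).

*Step 4: part (b).* Here $\|v-u\|_1\ge2\zeta-8m\lambda'\ge\zeta$. Since $\sum_ia_i\le2w+1+2n\le5w$, the Cauchy–Schwarz inequality gives $\xi\ge\xi_0$. Then $y=\xi$, and (6) shows that the conditional mean is at least $3\xi^2/4$. Steps 1 and 2 now prove (b). ∎

Write $PQ$ for the label distribution of an observation drawn from $P$.

**Lemma 2.** *In metric mode, the following hold.*

*(a) For every choice of centers, $\mathrm{TV}(PQ,P'Q)\le B\,W_\varepsilon(P,P')$.*

*(b) Under the assumptions of Theorem 1 on an anomalous path, $\mathrm{TV}(P_{\tau-1}Q,P_\tau Q)\ge\eta/2$ with probability at least $15/16$ over the centers.*

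*Proof.* (a) By the triangle inequality, $Q(\mathbf x',i)\ge e^{-2\beta\rho(\mathbf x,\mathbf x')}Q(\mathbf x,i)$. So the two label laws are within $\min\{1,2\beta\rho\}\le B\min\{1,\rho/\varepsilon\}$ in total variation. Integrating over a coupling proves (a).

(b) Let $P=P_{\tau-1}$, and let $\psi$ be the $P$-mass of the points with no center within distance $2r$. We first bound $\psi$.

Take disjoint sets $C_1,\dots,C_K$ of diameter at most $r$ that carry $P$. Each center was observed at most $8wR$ steps before $\tau-1$. We can therefore couple each $\mathbf z_j$, independently over $j$, with some $\mathbf z_j'\sim P$ so that
$$
\mathbb P(\rho(\mathbf z_j,\mathbf z'_j)>r)\le8wR\lambda\varepsilon/r=:\omega .
$$
Let $\omega_c$ be the average over $j$ of $\mathbb P(\mathbf z_j'\in C_c,\ \rho(\mathbf z_j,\mathbf z_j')>r)$, so that $\sum_c\omega_c\le\omega$. The whole of $C_c$ is within $2r$ of some center, except with probability $\exp(-w(P(C_c)-\omega_c))$. The sets with $\omega_c\ge P(C_c)/2$ have total mass at most $2\omega$. Hence
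$$
\mathbb E[\psi]\le2\omega+\sum_cP(C_c)e^{-wP(C_c)/2}\le8wRB\lambda+\frac Kw\le\frac\eta{128}.
$$
Thus $\psi\le\eta/8$ with probability at least $15/16$.

Fix such centers. Couple the labels of $X\sim P$ and $X'\sim P_\tau$ maximally, and draw $X$ and $X'$ from their conditional laws given the labels. By (2), the label of $X$ is $0$ with probability at most $\psi+e^{-\beta r}$. Each of $X$ and $X'$ is assigned to a center farther than $4r$ with probability at most $we^{-\beta r}$. If the labels agree and none of these events occurs, then $\rho(X,X')\le8r$. Therefore
$$
\eta\le\mathrm{TV}(PQ,P_\tau Q)+\psi+(2w+1)e^{-\beta r}+\frac{8r}\varepsilon\le\mathrm{TV}(PQ,P_\tau Q)+\frac\eta2 .\qquad∎
$$

To prove the theorem, apply Lemma 1 with $\lambda'=B\lambda$. In metric mode, do so conditionally on the centers, using Lemma 2.

On a nominal path, each vote is cast with probability at most $1/4$. On a path anomalous at $\tau$, consider the test time $t$ with $\tau\in(t-2m,t-m]$. Each vote is then cast with probability at least $3/4$. The $R$ votes are independent, so Hoeffding's inequality bounds either error probability by $e^{-R/8}\le1/\gamma$. ∎

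## Appendix B: Proof of Theorem 2

By shifting time, take $\tau=1$. Write $\mathcal Y=\{y_0,\dots,y_k\}$ with $k=K-1$, and let $L=\lceil\log k\rceil$. Since $\delta<1$, by enlarging $C$ we may assume that $k$ exceeds any given absolute constant. All implied constants below are absolute.

### B.1 Profiles

A *profile* is a bounded function $f:\mathbb Z\to[0,\infty)$. Define
$$
\|f\|=\sup_tf(t),\qquad \mathrm{jump}(f)=|f(1)-f(0)|,\qquad \mathrm{slope}(f)=\sup_{t\ne1}|f(t)-f(t-1)| .
$$
Profiles $f_1,\dots,f_k$ with $\sum_i\|f_i\|\le1$ define a path: set $P_t(y_i)=f_i(t)$ and place the remaining mass at $y_0$. This path satisfies
$$
\mathrm{TV}(P_{t-1},P_t)\le\sum_i|f_i(t)-f_i(t-1)| .\tag{7}
$$

Let $f$ have jump $h>0$, and let $\Delta\ge1$. Define a ramp on the lower side of the jump:
$$
\chi(t)=\begin{cases}(1+t/\Delta)^+\,\mathbf 1\{t\le0\},&\text{if }f(1)>f(0),\\[2pt](1-(t-1)/\Delta)^+\,\mathbf 1\{t\ge1\},&\text{if }f(1)<f(0).\end{cases}
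$$
Then $\sum_t\chi(t)\le2\Delta$. For $a\ge-h$, define the profile
$$
f[a]=f+(h+a)\chi .
$$
We have $f[-h]=f$, and
$$
\mathrm{jump}(f[a])=|a|,\qquad\|f[a]\|\le\|f\|+h+a,\qquad\mathrm{slope}(f[a])\le\mathrm{slope}(f)+\frac{h+a}\Delta.\tag{8}
$$
In particular, $f[0]$ has no jump.

### B.2 A moment identity

**Lemma 3.** *Let $L$ be large and $0<b\le h\le5H/L^2$. There are nodes $a_1,\dots,a_L\in[H,5L^3H]$ and real numbers $\alpha_*,\alpha_0,\dots,\alpha_L$ such that every polynomial $g$ of degree at most $L+1$ satisfies*
$$
g(-h)+\alpha_*g(b)=\alpha_0g(0)+\sum_{l=1}^L\alpha_lg(a_l).\tag{9}
$$
*Moreover,*
$$
1\le\frac{\alpha_*}{h/b}\le1.01,\qquad1\le\frac{\alpha_0}{1+h/b}\le1.01,\qquad\sum_{l=1}^L|\alpha_l|a_l^2\le e^{2/L}h(h+b).\tag{10}
$$

*Proof.* Let the $a_l$ be the $L$ extremal points of the Chebyshev polynomial $T_{L-1}$, rescaled to $[H,5L^3H]$. Let $\Lambda_l$ be their Lagrange basis polynomials, and let $\Omega(a)=\prod_l(a-a_l)$.

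The divided difference of $g$ on the $L+3$ nodes $-h,0,b,a_1,\dots,a_L$ vanishes. Normalizing the coefficient of $g(-h)$ to one gives (9), with
$$
\alpha_*=\frac hb\,\frac{\Omega(-h)}{\Omega(b)},\qquad\alpha_0=\frac{h+b}b\,\frac{\Omega(-h)}{\Omega(0)},\qquad|\alpha_l|=\frac{h(h+b)\,|\Lambda_l(-h)|}{a_l(a_l-b)} .
$$
Both ratios of values of $\Omega$ lie between $1$ and $(1+2h/(H-h))^L\le1.01$. Also $a_l/(a_l-b)\le e^{1/L}$.

The point $-h$ lies outside the interval of the nodes $a_l$. So the signs of $\Lambda_l(-h)$ alternate, as do the values $\pm1$ of the Chebyshev polynomial at those nodes. Interpolating that polynomial gives
$$
\sum_l|\Lambda_l(-h)|=T_{L-1}(1+z),\qquad z=\frac{2(H+h)}{(5L^3-1)H}\le L^{-3}.
$$
Finally, $T_{L-1}(1+z)\le\cosh(L\sqrt{2z})\le e^{L^2z}\le e^{1/L}$. ∎

With $b=h/L$, the last bound in (10) is at most $e^{3/L}h^2$. This is what allows $L$ iterations with only a constant loss.

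### B.3 The recursion

Put
$$
H_0=\frac{5\eta}{2k}\le\frac1{4k},\qquad H_j=L^{5j}H_0,\qquad\Delta_j=\frac1{20L^3H_{j+1}} .
$$
Let $J$ be the first index with $H_J\ge k^{-1/3}$. Since $\eta\ge1/K$, we have $1\le J\le L$. Also $H_J<L^5k^{-1/3}$, so $\Delta_j\ge1$ for all $j<J$.

We construct two finite positive measures on profiles: $\mu_0$ for nominal paths and $\mu_1$ for anomalous paths. We also keep a list of weighted *pending* profiles, whose jumps have yet to be removed.

Start with the step $f_*(t)=H_0\mathbf 1\{t\ge1\}$. Put it in $\mu_1$ with weight $1$, and also make it pending at level $0$ with weight $1$.

For $j=0,\dots,J-1$, process each pending profile $f$ of level $j$ as follows. Let $h$ be its jump and $u$ its weight. Apply Lemma 3 with $H=H_{j+1}$, taking $b=h$ if $j=0$ and $b=h/L$ otherwise. Use the ramp of width $\Delta_j$, and:

- add $f[0]$ to $\mu_0$ with weight $u\alpha_0$;
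- add $f[b]$ to $\mu_1$ with weight $u\alpha_*$;
- if $\alpha_l<0$, add $f[a_l]$ to $\mu_1$ with weight $u|\alpha_l|$;
- if $\alpha_l>0$, make $f[a_l]$ pending at level $j+1$ with weight $u\alpha_l$.

Finally, add the pending profiles of level $J$ to $\mu_0$ and call them *residual*. They are the only profiles in $\mu_0$ that have a jump.

Write $\langle f\rangle$ for the unit mass at $f$. For a processed profile $f$ of weight $u_f$, let
$$
E_f=\langle f\rangle+\alpha_*\langle f[b]\rangle-\alpha_0\langle f[0]\rangle-\sum_l\alpha_l\langle f[a_l]\rangle .
$$
The pending profiles of levels $1,\dots,J-1$ cancel when these measures are summed, so
$$
\mu_1-\mu_0=\sum_{f\text{ processed}}u_fE_f .\tag{11}
$$
Taking $g=1$ in (9) shows that $\mu_0$ and $\mu_1$ have the same total weight $W$.

### B.4 Size estimates

Call the profiles $f[a_l]$ created from level $j$ the *heavy* profiles of level $j+1$, and count $f_*$ as heavy of level $0$. Every pending profile is heavy. We claim that a heavy profile of level $j$ with jump $h$ satisfies
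$$
H_j\le h\le5L^3H_j,\qquad\|f\|\le2h,\qquad\mathrm{slope}(f)\le50L^3h^2.\tag{12}
$$
This holds for $f_*$. If it holds for a pending profile of level $j$, then $h\le5H_{j+1}/L^2$, so Lemma 3 applies. By (8),
$$
\|f[a_l]\|\le3h+a_l\le2a_l,\qquad
\mathrm{slope}(f[a_l])\le50L^3h^2+40L^3H_{j+1}a_l\le50L^3a_l^2 .
$$
This proves (12) by induction.

The other two children of $f$ have combined weight at most $3Lu$. For $a\in\{0,b\}$, (8) gives
$$
\|f[a]\|\le4h,\qquad\mathrm{slope}(f[a])\le50L^3h^2+40L^8H_jh\le41L^8h^2.\tag{13}
$$
In particular, every profile in the construction has norm at most $10L^3H_J\le k^{-1/4}$.

Let $S_j$ be the sum of weight times squared jump over the heavy profiles of level $j$. By (10), $S_1\le2e^{2/L}H_0^2$ and $S_{j+1}\le e^{3/L}S_j$ for $j\ge1$. Since $J\le L$,
$$
S_j\le41H_0^2\qquad(0\le j\le J).\tag{14}
$$
Hence the heavy profiles of level $j$ have total weight at most $41L^{-10j}$. Their sum of weight times jump is at most $41L^{-5j}H_0$. In particular, the processed profiles have total weight at most $2$.

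Three profiles carry almost all the weight:

| Profile | Measure | Weight | Norm |
|---|---|---|---|
| $f_*$ | $\mu_1$ | $1$ | $H_0$ |
| $f_*[H_0]$ | $\mu_1$ | in $[1,1.01]$ | $2H_0$ |
| $f_*[0]$ | $\mu_0$ | in $[2,2.02]$ | $H_0$ |

By (12)–(14), all other profiles have total weight $O(L^{-9})$, and their sum of weight times norm is $O(L^{-4}H_0)$. So $2\le W\le2.1$, and the probability measures $\pi_\iota=\mu_\iota/W$, $\iota\in\{0,1\}$, satisfy
$$
\pi_1(f_*)\ge0.47,\qquad k\,\mathbb E_{\pi_\iota}\|f\|\le1.6kH_0\le0.4.\tag{15}
$$
Again by (12)–(14), each level contributes $O(L^9H_0^2)$ to the sum of weight times slope. The residual profiles have total weight at most $S_J/H_J^2$. Therefore
$$
k\,\mathbb E_{\pi_\iota}[\mathrm{slope}(f)]=O\!\left(\frac{\eta^2L^{10}}k\right),\qquad k\,\pi_0(\text{residual})=O(k^{-1/3}).\tag{16}
$$

### B.5 Indistinguishability

For a tuple $\mathbf f=(f_1,\dots,f_k)$ with $\sum_i\|f_i\|\le1$, let $\mathbb P_{\mathbf f}$ be the law of the whole observation sequence. For other tuples, let $\mathbb P_{\mathbf f}$ be an arbitrary fixed law. Let $\mathbb M_\iota$ be the mixture of $\mathbb P_{\mathbf f}$ over $\mathbf f\sim\pi_\iota^{\otimes k}$.

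We pass from $\mathbb M_0$ to $\mathbb M_1$ by changing the law of one profile at a time. When profile $i$ is changed, the other profiles are independent, each with law $\pi_0$ or $\pi_1$. Each norm is at most $k^{-1/4}$. By (15) and Bernstein's inequality, these norms sum to at most $1/2$, except with probability $e^{-ck^{1/4}}$.

Fix other profiles whose norms sum to at most $1/2$. Then every profile in the construction gives a valid path when placed in position $i$.

Let $f$ be a processed profile of level $j$. With $f[a]$ in position $i$, the distribution at time $t$ is
$$
P_t^{(a)}=P_t^{(0)}+a\,\chi(t)\,\sigma,
$$
where $\sigma$ is the unit mass at $y_i$ minus the unit mass at $y_0$. Expanding the product over the finite support of $\chi$ gives
$$
\bigotimes_tP_t^{(a)}=\sum_{s\ge0}a^sM_s,\qquad\|M_s\|_1\le\frac{\big(2\sum_t\chi(t)\big)^s}{s!}\le\frac{(4\Delta_j)^s}{s!}.
$$
Here the $M_s$ are signed measures that do not depend on $a$, and $\|\cdot\|_1$ denotes total absolute mass.

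By (9), integration against $E_f$ annihilates every term with $s\le L+1$. Every node in (9) satisfies $4\Delta_j|a|\le1$, and the coefficients of $E_f$ have absolute sum at most $4L$. The integral therefore has norm at most
$$
4L\sum_{s\ge L+2}\frac1{s!}\le\frac{4L}{L!}.
$$
Now sum over the processed profiles using (11), and then over the $k$ positions. Since $L!\ge(L/e)^L$ exceeds every fixed power of $k$,
$$
\mathrm{TV}(\mathbb M_0,\mathbb M_1)\le k\left(\frac{8L}{L!}+e^{-ck^{1/4}}\right)\le k^{-1/3}.\tag{17}
$$

### B.6 Restriction to admissible paths

Let $G$ be the event that $\sum_i\|f_i\|\le1$ and $\sum_i\mathrm{slope}(f_i)\le\lambda$.

- Under $\pi_0^{\otimes k}$, let $G_0$ be the event that $G$ holds and no profile is residual. By (7), the path is then nominal.
- Under $\pi_1^{\otimes k}$, let $G_1$ be the event that $G$ holds and at least $0.4k$ profiles equal $f_*$. The corresponding symbols gain mass at least $0.4kH_0=\eta$ at time $1$. By (7), the path is then anomalous at $1$.

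By (15), (16), and the Markov, Bernstein and Hoeffding inequalities, each $G_\iota$ fails with probability
$$
O\!\left(\frac{\eta^2L^{10}}{k\lambda}+k^{-1/3}\right).
$$
Take as the two priors the laws of the path conditioned on $G_0$ and on $G_1$. Conditioning changes each mixture in total variation by at most the failure probability. Together with (17), this proves the first claim.

For (4), the probability of an alarm in $[\tau,\tau+D]$ is at most $(D+1)/\gamma$ on every nominal path. Its average over the anomalous prior is therefore at most $(D+1)/\gamma+\delta$, and some anomalous path does not exceed the average. ∎

## Appendix C: Proof of Theorem 3

Let $P$ be uniform on $K_0=2\lfloor K/2\rfloor\ge2K/3$ points of $\mathcal Y$, grouped in pairs. For independent uniform signs $\sigma_i$, let the post-change distribution give the $i$th pair the masses $(1\pm2\eta\sigma_i)/K_0$. This is a jump of size $\eta$.

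Let $N=D+1$, and let $\sigma'$ be an independent copy of $\sigma$. The mixture law of $N$ post-change observations has $\chi^2$ divergence from $P^{\otimes N}$ equal to
$$
\mathbb E\Big(1+\frac{8\eta^2}{K_0}\sum_i\sigma_i\sigma_i'\Big)^N-1\le e^{16N^2\eta^4/K_0}-1\le e^{1/6}-1 .
$$
The total variation distance is thus at most $\frac12\sqrt{e^{1/6}-1}<1/4$. The observations before $\tau$ have the same law in both cases, and the claim follows as for (4). ∎
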